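# The Price of the Four-Term Disjunction in Rectangle Packing with Clearances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rectangle packing with clearances, the free spaces around different objects may overlap, but no object may enter the free space of another. Fravel and Hildebrand model this rule by a four-term disjunction. We show that the disjunction excludes valid packings, and we determine how much strip height it can lose on $N$ objects. The worst-case factor is $N$ in general and $\Theta(\log N)$ when opposite clearances are equal, with a tight formula between these cases. We give an exact, pairwise-ideal formulation of the rule. We also replace the area bound, which fails for this problem, by a longest-path bound. For objects whose clearances leave a fixed fraction of the strip width free, this leads to an $O(\log\log N)$-approximation algorithm, and to a constant-factor algorithm when clearances are symmetric or one-sided.

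**Keywords:** Rectangle Packing, Clearance, Disjunction, Ideal Formulation, Approximation Algorithm.

## 1 Introduction

Integer programming models for rectangle packing rest on a simple fact: two rectangles have disjoint interiors exactly when one lies to the left of, to the right of, above, or below the other. Much effort has gone into writing this four-term disjunction as a strong Mixed-Binary Linear Program (MBLP).

Machines and circuit components often need free space around them, and neighbors may share that space. Fravel and Hildebrand [1] account for such *clearances* by widening the margin in each of the four terms. They then study which formulations of the resulting disjunction are ideal. We ask about the disjunction itself. **How much of the benefit of sharing clearances does it capture, and what governs the true optimum?** We find that the disjunction never gains more than a constant factor over not sharing at all, while the true gain is unbounded.

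### 1.1 Literature

The closest work is [1], which builds on the floor layout formulations of Huchette, Dey, and Vielma [3]. A revised version [2] states the same clearance rule. Shared clearances have also been studied in row layouts, for example by Zuo, Murray, and Smith [4]. To our knowledge, the gap between the rule and the disjunction has not been examined, and no approximation guarantee was known for strip packing under the rule.

Without clearances, strip packing has constant-factor algorithms [5, 7] and an asymptotic approximation scheme [6]. These use the total area of the objects as a lower bound, which is not available once clearances overlap. In anchored rectangle packing [8], rectangles must avoid a set of points, but they must also avoid each other.

We borrow several techniques. Our idealness proof applies a known principle for polyhedra with a common constraint matrix [9, 10]. The symmetric case of our extremal example consists of sparse grid points [11]. Our algorithm adapts Fulkerson's flow approach to chain covers [12], sampling with alteration as in [13], and the rounding of basic solutions as in [6].

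### 1.2 Clearances

Object $i\in\{1,\dots,N\}$ has a rectangular *body* $B_i$ with positive dimensions $w_{ix}\times w_{iy}$ and variable center $(c_{ix},c_{iy})$. It has clearances $\sigma^-_{is},\sigma^+_{is}\ge0$ in each direction $s\in\{x,y\}$. As drawn in [1, Figure 2(b)], the body and its clearances form a rectangle
$$E_i=\prod_{s\in\{x,y\}}\big[c_{is}-\tfrac12w_{is}-\sigma^-_{is},\ c_{is}+\tfrac12w_{is}+\sigma^+_{is}\big],$$
which we call the *envelope*. Its side lengths are $e_{is}=\sigma^-_{is}+w_{is}+\sigma^+_{is}$. Two sets *avoid* each other if their interiors are disjoint. A *packing* of a region places every envelope in the region so that
$$E_i\text{ avoids }B_j\qquad\text{for all }i\ne j.\tag{1}$$

We write $\lambda_{is}=\min\{\sigma^-_{is},\sigma^+_{is}\}$ for the shorter clearance and put $p_{is}=w_{is}+\lambda_{is}$. The *imbalance* of an instance is $\max_i\min_s e_{is}/p_{is}$. An instance is *symmetric* if $\sigma^-_{is}=\sigma^+_{is}$ for all $i$ and $s$, and its imbalance is then at most 2.

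### 1.3 The Disjunctive Model

Let $\mathscr F_{ij}=\{(i,j,x),(j,i,x),(i,j,y),(j,i,y)\}$. For $(k,l,s)\in\mathscr F_{ij}$, define
$$P^k_{kls}=\tfrac12(w_{ks}+w_{ls})+\sigma^+_{ks},\qquad P^l_{kls}=\tfrac12(w_{ks}+w_{ls})+\sigma^-_{ls},\qquad P_{kls}=\max\{P^k_{kls},P^l_{kls}\}.$$
The model of [1] imposes on each pair of objects the disjunction
$$\bigvee_{(k,l,s)\in\mathscr F_{ij}}\big(c_{ks}+P_{kls}\le c_{ls}\big).\tag{2}$$
This implies (1), but the converse fails.

**Example.** Take two unit squares, each with clearance 1 on its right and top sides only, in a strip of width 3. The bodies $[0,1]\times[1,2]$ and $[1,2]\times[0,1]$ form a packing of height 3. Every margin $P_{kls}$ equals 2, so (2) forces one square above the other and needs height 4.

### 1.4 Objective Function

We minimize the height of a packing in a strip of fixed width. Let $H^*$ be the optimum under (1), let $H^4$ be the optimum under (2), and let $H^0$ be the optimum when envelopes must avoid one another. Then $H^*\le H^4\le H^0$.

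We scale the axes so that **the strip has width 1 and $\max_i e_{iy}=1$**. In particular, $H^*\ge1$. Logarithms are to base 2, and all implied constants are absolute.

### 1.5 Contributions

We prove the following.

- Rule (1) is a disjunction of at most eight terms. It has a pairwise-ideal formulation with no continuous auxiliary variables (Theorem 1).
- An efficiently computable longest-path value $\Phi$ satisfies $\Phi=O(H^*)$ (Theorem 2).
- At imbalance $\beta\in[2,N]$, the worst case of $H^4/H^*$ is $\Theta(\beta\log N/\log\beta)$ (Theorem 3).
- If envelope widths are bounded away from the strip width, a packing of height $O((1+\Phi)\log\log N)$ can be found in expected polynomial time (Theorem 4).
- The factor $\log\log N$ can be removed for a class that includes symmetric and one-sided clearances (Theorem 5). There, $H^*=\Theta(1+\Phi)$.

The idealness results of [1] are statements about (2) and are not affected.

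### 1.6 Outline

Section 2 gives the exact formulation. Section 3 introduces the path bound and compares $H^4$ with $H^*$. Section 4 states the approximation guarantees and develops the tools for them, and Section 5 completes their proofs. Section 6 lists open questions.

## 2 An MBLP Embedding of the Exact Disjunction

For a pair $i,j$, rule (1) reads
$$\Big[\bigvee_{(k,l,s)\in\mathscr F_{ij}}c_{ks}+P^i_{kls}\le c_{ls}\Big]\ \wedge\ \Big[\bigvee_{(k,l,s)\in\mathscr F_{ij}}c_{ks}+P^j_{kls}\le c_{ls}\Big].$$
Expanding gives sixteen terms. Four use the same triple twice, and these make up (2). Four use opposite triples and are empty. The other eight pair a horizontal triple with a vertical one. Such a term implies a term of (2) unless it uses the strictly smaller margin of both triples. Hence at most one term is needed for each of the four pairings.

In a $W_x\times W_y$ region, $c_{is}$ ranges between $\mathrm{LB}_{is}=\frac12w_{is}+\sigma^-_{is}$ and $\mathrm{UB}_{is}=W_s-\frac12w_{is}-\sigma^+_{is}$. Let $\mathscr T$ consist of those of the at most eight remaining terms that are feasible within these bounds. Each $T\in\mathscr T$ contains at most one triple per direction, with a margin $P^T_{kls}$.

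**The Exact Unary Formulation (EU).** For each $(k,l,s)\in\mathscr F_{ij}$, with sums over the terms that contain $(k,l,s)$, impose
$$\begin{aligned}
c_{ls}&\ge \mathrm{LB}_{ls}+\textstyle\sum_T(\mathrm{LB}_{ks}+P^T_{kls}-\mathrm{LB}_{ls})^+\,\delta_T,\\
c_{ks}&\le \mathrm{UB}_{ks}-\textstyle\sum_T(\mathrm{UB}_{ks}+P^T_{kls}-\mathrm{UB}_{ls})^+\,\delta_T,\\
c_{ks}-c_{ls}&\le \mathrm{UB}_{ks}-\mathrm{LB}_{ls}-\textstyle\sum_T(\mathrm{UB}_{ks}+P^T_{kls}-\mathrm{LB}_{ls})^+\,\delta_T.
\end{aligned}$$
Also require $\sum_{T\in\mathscr T}\delta_T=1$ and $\boldsymbol\delta\in\{0,1\}^{\mathscr T}$.

This has the same number of constraints as the standard unary formulation of [1]. A formulation is *pairwise-ideal* if, for two objects, $\boldsymbol\delta$ is integral at every extreme point of its continuous relaxation.

**Theorem 1.** *EU models rule (1) exactly and is pairwise-ideal.*

*Proof.* The feasible set of term $T$ is a product $Q_{Tx}\times Q_{Ty}$. Here $Q_{Ts}$ is a possibly degenerate polygon in the $(c_{is},c_{js})$-plane, with edges parallel to $(1,0)$, $(0,1)$ or $(1,1)$. When $\delta_T=1$, the six inequalities for direction $s$ describe $Q_{Ts}$. This proves exactness.

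Each of the six is also tight somewhere on $Q_{Ts}$. This is clear if $T$ has no triple in direction $s$. If $T$ contains $(k,l,s)$, then $(c_{ks},c_{ls})=(\mathrm{LB}_{ks},\mathrm{UB}_{ls})$ lies in $Q_{Ts}$ and is tight for the three inequalities of $(l,k,s)$. The other three become tight on moving from this corner along the two sides and the diagonal of the bounding box.

Now fix $\boldsymbol\delta$ in the simplex. The six right-hand sides are the support values of the Minkowski sum $\sum_T\delta_TQ_{Ts}$. A sum of polygons has no new edge directions, so the six inequalities describe this sum. The relaxation is therefore the convex hull of its points with integral $\boldsymbol\delta$. ∎

## 3 Bounds on the Strip Height

### 3.1 The Area Bound

Let $A=\sum_ie_{ix}e_{iy}$. We use the following fact from [5]: the Next-Fit Decreasing-Height algorithm (NFDH) packs rectangles of total area $A$ and height at most $h$ disjointly in a strip of width $W$ and height $2A/W+h$.

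**Lemma 1.** *We have $A/4\le H^4\le H^0\le 2A+1$. In particular, $H^0\le9H^4$.*

*Proof.* Take a solution of (2) and halve every clearance. The maximum of two numbers is at least their average, so the reduced envelopes avoid one another. Each keeps at least a quarter of its area. The upper bound is NFDH. ∎

### 3.2 The Path Bound

Let $X_i$ and $Y_i$ be the least integer powers of two with $X_i\ge e_{ix}$ and $Y_i\ge e_{iy}$. Put $f_{is}(t)=w_{is}+\min\{\lambda_{is},t\}$.

**The Path Bound (PB).** Define $\Phi=\Phi_x+\Phi_y$, where
$$\Phi_x=\max_g\sum_{i:\,g(Y_i)\le X_i}Y_i\,f_{ix}(g(Y_i)),\qquad \Phi_y=\max_g\sum_{i:\,g(X_i)\le Y_i}X_i\,f_{iy}(g(X_i)),$$
and $g$ ranges over nondecreasing functions with values in $[0,\infty]$.

In $\Phi_x$, each value of $g$ can be rounded up to an element of $\{X_1,\dots,X_N,\infty\}$ without decreasing the sum. Thus $\Phi_x$, and likewise $\Phi_y$, is the weight of a longest monotone path in a grid of widths and heights. Dynamic programming computes it in polynomial time.

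**Theorem 2.** *Every instance satisfies $\Phi\le288\,H^*$.*

*Proof.* Fix an optimal packing and a function $g$. Divide the objects with $g(Y_i)\le X_i$ into four classes, according to the sides on which their shorter clearances lie. By symmetry, it suffices to show that the class with $\lambda_{is}=\sigma^-_{is}$ for both $s$ contributes at most $36H^*$ to $\Phi_x$.

Let $(x_i,y_i)$ be the lower left corner of $B_i$. From this point, $E_i$ extends $\lambda_{ix}$ to the left, more than $X_i/4$ to the right, and more than $Y_i/4$ upward.

The rectangles $(x_i,x_i+w_{ix})\times(y_i,y_i+Y_i/4)\subseteq E_i$ are disjoint. Indeed, if those of $i$ and $j$ met and $y_i\le y_j$, then the interior of $B_j$ would meet the rectangle of $i$. Hence $\sum_iY_iw_{ix}\le4H^*$.

Next, put $\gamma_i=g(Y_i)/4$ and $\ell_i=\min\{\lambda_{ix},\gamma_i\}$, and consider
$$R_i=(x_i+\gamma_i-\ell_i,\ x_i+\gamma_i)\times(y_i+Y_i/8,\ y_i+Y_i/4)\subseteq E_i.$$
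Suppose that $z\in R_i\cap R_j$, with $i\ne j$ and $y_i\le y_j$. Then $Y_j/8<z_y-y_j\le z_y-y_i<Y_i/4$. Both heights are powers of two, so $Y_j\le Y_i$ and hence $\gamma_j\le\gamma_i$. It follows that
$$x_i-\ell_i<z_x-\gamma_i\le z_x-\gamma_j<x_j<z_x<x_i+\gamma_i,\qquad y_i\le y_j<y_i+Y_i/4.$$
Interior points of $B_j$ near $(x_j,y_j)$ are then interior to $E_i$, which contradicts (1).

So the $R_i$ are disjoint. The area of $R_i$ is at least $Y_i\min\{\lambda_{ix},g(Y_i)\}/32$, which accounts for the remaining $32H^*$. ∎

### 3.3 The Price of Four Terms

**Theorem 3.** *Let $2\le\beta\le N$. Over instances with at most $N$ objects and imbalance at most $\beta$,*
$$\sup\frac{H^4}{H^*}=\Theta\Big(\frac{\beta\log N}{\log\beta}\Big).$$
*Over symmetric instances the supremum is $\Theta(\log N)$. Over all instances it equals $N$.*

*Proof. Upper bound.* Consider the objects with $e_{ix}\le\beta p_{ix}$. Those with $X_i<1/N$ have total envelope area at most 1. For any other such object, and any power of two $t\in[X_i/\beta,X_i]$,
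$$f_{ix}(t)\ge\min\{p_{ix},t\}\ge e_{ix}/\beta.$$
There are at least $\log\beta$ such values of $t$, and all lie in $[N^{-2},1]$. Apply the definition of $\Phi_x$ to $g\equiv t$ for each power of two in $[N^{-2},1]$, and add the results. Treating the direction $y$ in the same way gives
$$A\le2+\frac{\beta(1+2\log N)}{\log\beta}\,\Phi.$$
Lemma 1 and Theorem 2 now give the upper bound.

*Lower bound.* Let $q=\lfloor\beta\rfloor$ and $n=\lfloor(\log_qN-1)/2\rfloor$. For each level $k=0,\dots,n$, tile the unit square with cells of size $q^{-k}\times q^{k-n}$. Give each cell local coordinates $[0,q]^2$. For $j=1,\dots,q-1$, mark the point $(j,q-j)$ and assign to it the rectangle $[j-1,q]\times[q-j-1,q]$.

No rectangle has another marked point in its interior. Within one level, this is immediate from the coordinates. A point of level less than $k$ has an $x$-coordinate that is a multiple of $q^{-k}$. A point of level greater than $k$ has a $y$-coordinate that is a multiple of $q^{k-n}$. Neither is interior to a cell of level $k$.

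For small $\eta>0$, center a square body of side $2\eta$ at each point. Its envelope is the assigned rectangle, shrunk by $\eta$ on each side. This is a packing of the unit square with imbalance at most $q$, and it is symmetric when $q=2$. It has $(n+1)(q-1)q^n\le q^{2n+1}\le N$ objects.

Before shrinking, the rectangles of each level have total area $q^{-2}\sum_j(q-j+1)(j+1)\ge q/6$. The bound $H^4\ge A/4$ does not depend on the vertical scale, so for small $\eta$
$$H^4/H^*\ge(n+1)q/25\ge(q\log_qN)/75.$$

*Unrestricted instances.* Stacking shows that $H^4\le N\le NH^*$. Conversely, take $N$ envelopes of size $(1-N\eta)\times1$, each with an $\eta\times\eta$ body in its lower left corner. Placing the bodies corner to corner along an antidiagonal gives $H^*\le1+N\eta$. For small $\eta$, no horizontal term of (2) is feasible, so $H^4=N$. ∎

**Remark.** Large losses require clearances much larger than the bodies. If no clearance exceeds the corresponding dimension of its body, as in the experiments of [1], then $A\le9H^*$ and the loss is bounded. The example in Section 1.3 shows that it can still be $4/3$.

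## 4 Approximating the True Optimum

By Theorem 3, even an optimal solution of (2) can be a poor packing. The next two theorems do much better in polynomial time.

**Theorem 4.** *Suppose that $N\ge4$ and that $e_{ix}\le1-\epsilon$ for all $i$, where $\epsilon>0$. A randomized algorithm with expected polynomial running time always returns a packing of height*
$$O\big(\epsilon^{-1}(1+\Phi)\log\log N\big)=O(\epsilon^{-1}\log\log N)\,H^*.$$

Call an instance *regular* if, for each $i$ and $s$, either $\lambda_{is}=0$ or $p_{is}\ge e_{is}/4$. This allows any mixture of symmetric clearances, one-sided clearances, and clearances no larger than the body.

**Theorem 5.** *If the instance in Theorem 4 is regular, the height can be made $O(\epsilon^{-1}(1+\Phi))=O(\epsilon^{-1})\,H^*$.*

The factor $\epsilon^{-1}$ is necessary in the comparison with $\Phi$. For $\epsilon\le1/3$, take $N$ envelopes of size $(1-\epsilon)\times1$ with a $2\epsilon\times\epsilon$ body in the lower left corner. Any two bodies overlap in their horizontal projections, so $H^*=N$, while $\Phi\le3\epsilon N$.

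Both theorems are proved in Section 5. We first identify sequences of objects, called light chains, that can all share one region. We then cover the instance by light chains, using a network whose cuts are the paths in PB.

### 4.1 Reductions

A *box* is a rectangle with both sides at least 1. Given a packing of an $L_x\times L_y$ box, group the envelopes by the interval $[k\epsilon,(k+1)\epsilon)$ that contains their left edge. Each group fits in the strip, and stacking the groups takes height at most $2L_xL_y/\epsilon$.

It therefore suffices to pack the objects into boxes of total area $O((1+\Phi)\log\log N)$, or $O(1+\Phi)$ in the regular case. This task is symmetric in $x$ and $y$, and we may split the objects into a constant number of parts. Splitting into four parts and reflecting, **we assume that $\lambda_{is}=\sigma^-_{is}$ for all $i$ and $s$.**

**Lemma 2.** *Any set $G$ of objects can be packed, in polynomial time, in a box of area $O\big(1+\sum_{i\in G}(p_{ix}Y_i+p_{iy}X_i)\big)$.*

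*Proof.* Consider the objects with $(X_i,Y_i)=(X,Y)$, and give each the size $z_i=\max\{p_{ix}/X,p_{iy}/Y\}\le1$. Next-fit divides them into at most $1+2\sum_iz_i$ groups, each of total size at most 1.

Within a group, put the lower left corner of the $k$th envelope at $\big(\sum_{j<k}p_{jx},\sum_{j>k}p_{jy}\big)$. For $j<k$, the body $B_j$ lies to the left of $E_k$ and the body $B_k$ lies below $E_j$. This packs the group in a $2X\times2Y$ rectangle.

The sum of $XY$ over all possible pairs $(X,Y)$ is at most 4. So these rectangles have total area at most $16+8\sum_i(p_{ix}Y_i+p_{iy}X_i)$. Pack them by NFDH in a strip of width 2. ∎

Lemma 2 packs all objects with $\min\{X_i,Y_i\}<1/N$ in area $O(1)$. We set them aside. The remaining $X_i$ and $Y_i$ belong to the set $\mathcal S$ of powers of two in $[1/N,1]$. Let $\tau=\min\mathcal S$.

Let $\bar w_{ix}$ be the least power of two that is at least $\max\{w_{ix},X_i/N\}$. Define $\bar\lambda_{ix}$ from $\lambda_{ix}$ in the same way, except that $\bar\lambda_{ix}=0$ when $\lambda_{ix}=0$. Both numbers are at most $X_i$. Here and below, definitions for $y$ are analogous.

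The function $\bar f_{ix}(t)=\bar w_{ix}+\min\{\bar\lambda_{ix},t\}$ is at most $2f_{ix}(t)+4X_i/N$. Hence PB, evaluated with $\bar f$ on any subset of the objects, is at most
$$F=2\Phi+8.$$
The *type* of object $i$ is $(X_i,Y_i,\bar w_{ix},\bar w_{iy},\bar\lambda_{ix},\bar\lambda_{iy})$. Its *occupancy* at scale $t\in\mathcal S$ is
$$o_{ix}(t)=\begin{cases}\bar f_{ix}(t)/(2X_i),&t\le X_i,\\0,&t>X_i.\end{cases}$$
For $t\le X_i$, the occupancy is nondecreasing in $t$ and lies in $[\frac1{2N},1]$.

### 4.2 Light Chains

A *chain* is a finite sequence of objects, with repetitions allowed, along which $X_i$ is nonincreasing and $Y_i$ is nondecreasing. It is *light* if its total occupancy is at most 2 at every scale in both directions.

An *item* is a triple $(Z,\lambda,w)$, where $Z$ is a power of two, $0\le\lambda\le Z$, and $0<w\le Z$. A *slot* for the item is an interval of length $2Z$. The *core* of the slot is the closed subinterval of length $w$ that begins at distance $\lambda$ from its left end.

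**Lemma 3.** *Let items $(Z_k,\lambda_k,w_k)$ satisfy $Z_1\ge Z_2\ge\cdots$ and*
$$\sum_{k\le j}\frac{w_k+\min\{\lambda_k,Z_j\}}{2Z_k}\le2\qquad\text{for all }j.$$
*Let $L$ be a positive multiple of $Z_1$. Then each item $j$ can be given $L/Z_j$ slots in $[0,24L]$ that avoid one another and all cores of earlier items. These slots depend only on $L$ and on items $1,\dots,j$.*

*Proof.* At step $j$, delete from $[0,24L]$ all earlier cores and all multiples of $4Z_j$. Call the remaining open intervals *gaps*, and call a gap *long* if its length is at least $2Z_j$. We start a slot at the left end of each of the first $L/Z_j$ long gaps. It remains to show that there are enough of them.

The deleted set only grows, and every slot starts at a deleted point. So a gap that does not end at a multiple of $4Z_j$ ends at a core of some item $k<j$ and has length at most $\lambda_k$. The cores and the gaps that are not long therefore have total length at most
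$$\frac{24L}{4Z_j}\cdot2Z_j+\sum_{k<j}\frac L{Z_k}\big(w_k+\min\{\lambda_k,2Z_j\}\big)\le12L+8L.$$
The long gaps have total length at least $4L$, and each has length at most $4Z_j$. ∎

**Lemma 4.** *Let $(i_1,\dots,i_n)$ be a light chain. Let $L_x$ be a positive multiple of every $X_{i_k}$, and let $L_y$ be a positive multiple of every $Y_{i_k}$. Then a $24L_x\times24L_y$ region can hold, simultaneously for all $k$, up to $L_xL_y/(X_{i_k}Y_{i_k})$ objects of the type of $i_k$.*

*Proof.* Apply Lemma 3 horizontally to the items $(X_{i_k},\bar\lambda_{i_kx},\bar w_{i_kx})$ in chain order. Apply it vertically to the corresponding items in reverse order. Each product of a horizontal and a vertical slot of member $k$ receives one object, whose body is placed in the lower left corner of the product of the cores. Its envelope then lies in the product of the slots.

An envelope of member $k$ is separated horizontally from the bodies of earlier members, and vertically from the bodies of later members. Two objects of the same member use different slots in at least one direction. ∎

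### 4.3 Covering by Light Chains

Put $m_{ix}=\max\{\bar w_{ix},\bar\lambda_{ix}\}$. A scale $t\in\mathcal S$ is *critical* for $(i,x)$ if $t=\tau$, or if $\bar\lambda_{ix}>0$ and $m_{ix}\le t\le X_i$. Let $\nu$ be the largest number of critical scales of any pair $(i,s)$.

We always have $\nu\le1+\log N$. In a regular instance, $\lambda_{ix}>0$ implies $m_{ix}\ge p_{ix}/2>X_i/16$. Then $m_{ix}\ge X_i/8$, and so $\nu\le5$.

**Lemma 5.** *For any set $G$ of the remaining objects, one can find in expected polynomial time light chains $C$ in $G$ and weights $\mu_C>0$ such that*
$$\sum_C\mu_C=O(F\log2\nu)\qquad\text{and}\qquad\sum_C\mu_C\,n_i(C)\ge X_iY_i\quad\text{for all }i\in G.\tag{3}$$
*Here $n_i(C)$ is the number of occurrences of $i$ in $C$.*

*Proof. Step 1: a flow.* Form a grid with nodes $(u,v)\in(\mathcal S\cup\{0\})^2$. Uncapacitated *free arcs* lower $u$ by one step or raise $v$ by one step. The source is $(1,0)$ and the sink is $(0,1)$.

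For $i\in G$, let $\xi_{ix}$ be a random element of $\mathcal S\cup\{0\}$ with $\xi_{ix}\le X_i$ and
$$\Pr(\xi_{ix}<t)=o_{ix}(t)\qquad\text{for all }t\in\mathcal S\text{ with }t\le X_i.$$
Add a node $i$, with arcs that carry the following prescribed flows:
$$(X_i,v)\to i:\ \ X_iY_i\Pr(\xi_{iy}=v),\qquad\qquad i\to(u,Y_i):\ \ X_iY_i\Pr(\xi_{ix}=u).$$

We claim that these extend to a source–sink flow of value $F$. By Gale's feasibility theorem [14], it suffices to consider each set $U$ of grid nodes that no free arc enters. We must check that the net prescribed flow out of $U$ is at most the net supply in $U$.

If $U$ is empty or is the whole grid, both quantities are zero. Otherwise, since $U$ is closed under raising $u$ and lowering $v$, it contains the source but not the sink, and its supply is $F$. With $\min\emptyset=\infty$, the functions
$$g(v)=\min\{u:(u,v)\in U\},\qquad g'(u)=\min\{v:(u,v)\notin U\}$$
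are nondecreasing. There are two cases for object $i$.

- If $(X_i,Y_i)\in U$, then $g(Y_i)\le X_i$. The net flow from $U$ to $i$ is $X_iY_i\Pr(\xi_{ix}<g(Y_i))\le Y_i\bar f_{ix}(g(Y_i))$.
- If $(X_i,Y_i)\notin U$, then $g'(X_i)\le Y_i$. The net flow from $U$ to $i$ is $X_iY_i\Pr(\xi_{iy}<g'(X_i))\le X_i\bar f_{iy}(g'(X_i))$.

These are terms of PB for $\bar f$, so they sum to at most $F$. This proves the claim.

*Step 2: a random chain.* Add a return arc from the sink to the source, with flow $F$. Walk along the resulting circulation, choosing each outgoing arc with probability proportional to its flow.

Every object $i$ sends positive flow to $(0,Y_i)$, and from there only free arcs toward the sink are available. The free arcs are acyclic. Hence every node with positive flow can reach the return arc, and the walk is irreducible on those nodes. Its stationary measure is proportional to the flow.

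Consider the excursion between two consecutive uses of the return arc. It visits object $i$ an expected $X_iY_i/F$ times. During the excursion, $u$ never increases and $v$ never decreases, so the visited objects form a chain. Read backward, the excursion has the law of an excursion of the reversed circulation.

*Step 3: bounding the occupancy.* Let $K=1+\lceil\ln4\nu\rceil$. A visit to $i$ *fails along $x$* if, for some scale $t$ critical for $(i,x)$, this visit and all later ones have total $x$-occupancy greater than $K$ at $t$.

Fix $t$ and condition on the walk up to this visit. Each departure from an object $j$ with $X_j\ge t$ leads to a node with $u<t$ with probability $o_{jx}(t)$. After that, no more occupancy accrues at $t$.

Consider the exponential of the total occupancy at $t$ of the objects left so far, counted from the present visit and replaced by 0 once $u<t$. Since $(1-z)e^z\le1$, this is a nonnegative supermartingale that starts at 1. If the total occupancy exceeds $K$, the supermartingale exceeds $e^{K-1}\ge4\nu$ before the last contributing departure. This has probability at most $1/(4\nu)$. So the visit fails along $x$ with conditional probability at most $1/4$.

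Define failure along $y$ using earlier visits in place of later ones. Applying the same argument to the reversed walk shows that at most a quarter of the visits to $i$, in expectation, fail along $y$. Delete all failed visits. The expected number of remaining visits to $i$ is at least $X_iY_i/(2F)$.

We now bound the remaining $x$-occupancy at a scale $t$. The members for which $t$ is critical contribute at most $K$, because the first of them did not fail. Any other member with $X_i\ge t$ has either $\bar\lambda_{ix}=0$ or $t<m_{ix}$. In the first case, $o_{ix}(t)=o_{ix}(\tau)$. In the second, $m_{ix}$ is critical and $\bar f_{ix}(m_{ix})\ge m_{ix}$, so
$$o_{ix}(t)\le o_{ix}(\tau)+\frac t{m_{ix}}\,o_{ix}(m_{ix}).$$
The scale $\tau$ is critical for every member. Grouping members by $m_{ix}$, we bound the total by $K+K+K(\frac12+\frac14+\cdots)=3K$. The same bound holds along $y$.

*Step 4: making the chain light.* Sample each member independently with probability $1/(12K)$. Discard a sampled member $j$ if the earlier sampled members have $x$-occupancy greater than 1 at $X_j$, or if the later ones have $y$-occupancy greater than 1 at $Y_j$. By Markov's inequality, each event has probability at most $1/4$.

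The surviving chain is light. Given $t$, let $j$ be its last member with $X_j\ge t$. The earlier members contribute at most 1 at scale $X_j$, and hence at scale $t$. Member $j$ contributes at most 1. The direction $y$ is symmetric. We have produced a random light chain $C$ with
$$\mathbb E\,n_i(C)\ge X_iY_i/(48KF).$$

*Step 5: an explicit cover.* A light chain has at most $4N$ members, since each has occupancy at least $1/(2N)$ at $\tau$. Also $X_iY_i\ge N^{-2}$ and $F\le4N+8$. Take $Q$ independent samples and give each the weight $96KF/Q$. By Chebyshev's inequality, some $Q$ polynomial in $N$ makes (3) hold with probability at least $1/2$. Repeat until it holds. An excursion uses at most $2|\mathcal S|$ free arcs and visits at most $N$ objects in expectation, so the expected running time is polynomial. ∎

## 5 Proofs of the Approximation Guarantees

Lemma 4 requires each chain weight to be rounded up. It remains to control the cost of this rounding.

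### 5.1 General Clearances

*Proof of Theorem 4.* There are at most $R=(2+\log N)^6$ types.

First consider the objects with $X_i>1/R$ and $Y_i>1/R$. Taking $g\equiv X$ in PB gives $\sum_{i:X_i=X}p_{ix}Y_i\le\Phi_x$, and similarly along $y$. Only $O(\log R)$ values of $X_i$ and $Y_i$ occur. So Lemma 2 packs these objects in area $O(1+\Phi\log R)$.

Next, apply Lemma 5 to the objects with $Y_i\le1/R$. Add the covering inequalities in (3) over each type. This gives at most $R$ constraints, so a basic solution of minimum total weight uses at most $R$ of the chains.

Apply Lemma 4 to each of these chains. Take $L_x=1$, and let $L_y$ be the weight of the chain rounded up to a multiple of its largest $Y_i$. The constraints guarantee room for all objects of each type. Rounding adds at most $R\cdot(1/R)=1$ to the total weight, so the stacked regions fit in a box of area $O(F\log2\nu)$.

The remaining objects have $X_i\le1/R$ and are treated symmetrically. Both $\log R$ and $\log2\nu$ are $O(\log\log N)$. ∎

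### 5.2 Regular Clearances

Here $\nu\le5$, so only the factor $\log R$ remains to be removed. We let chains that agree on their tall members share the space for those members. The next lemma ensures that there are few ways to disagree.

**Lemma 6.** *Fix $M>0$. To each nonnegative sequence $(\rho_k)_{k\ge1}$ with sum at most $M$, one can assign a positive sequence $\hat\rho\ge\rho$ with sum at most $6M$. Over all inputs, $(\hat\rho_1,\dots,\hat\rho_n)$ takes at most $64^n$ values for each $n$.*

*Proof.* Scale so that $M=1$. For $j\ge0$, let block $j$ consist of the indices $2^j\le k<2^{j+1}$. Let $S_j$ be the least positive multiple of $2^{-j}$ that is at least the sum of the block. Then $\sum_jS_j\le3$. Round each entry of the block up to a positive multiple of $2^{-j}S_j$. The new sum of the block is at most $2S_j$.

There are $2^j$ choices for $S_j$. The multipliers are $2^j$ positive integers with sum at most $2^{j+1}$, which leaves at most $4^{2^j}$ choices. So block $j$ has at most $8^{2^j}$ outcomes. The blocks that meet $\{1,\dots,n\}$ have total length less than $2n$. ∎

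*Proof of Theorem 5. Step 1: splitting.* Taking $g\equiv0$ in PB shows that Lemma 2 packs the objects with $\lambda_{ix}=\lambda_{iy}=0$ in area $O(1+\Phi)$. Split the other objects according to:

- which of $\lambda_{ix}$ and $\lambda_{iy}$ are positive;
- whether $X_i\ge Y_i$;
- the residues of $\log X_i$ and $\log Y_i$ modulo 22.

By symmetry, it suffices to treat one part with $X_i\ge Y_i$. Its sizes have the form $x_a=2^{-22a}x_0$ and $y_b=2^{-22b}y_0$, with integers $a,b\ge0$ and powers of two $x_0,y_0\in(2^{-22},1]$. Note that $x_a\ge y_b$ implies $a\le b$.

Lemma 5 gives a cover of weight $O(F)$. If the $\lambda_{ix}$ are positive, then $o_{ix}(X_i)\ge1/16$, so at most 32 members of a light chain share a value of $X_i$. These members are consecutive. The same holds along $y$. Split every chain into 32 subchains by position modulo 32. The total weight is still $O(F)$, and each chain now has the following property.

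$(*)$ Two members can have equal $X_i$ only if all $\lambda_{ix}$ are zero, and equal $Y_i$ only if all $\lambda_{iy}$ are zero.

Number the members $k=1,2,\dots$ starting from the tall end of the chain, and write their sizes as $(x_{a_k},y_{b_k})$. Then $a_k$ is nonincreasing and $b_k$ is nondecreasing. The pairs $(a_k,b_k)$ are distinct by $(*)$. So the nonnegative integers $b_k-a_k$ strictly increase, and $k\le b_k+1$.

*Step 2: signatures.* For a given chain, let $\rho_k$ and $\rho'_k$ be the ratios $\bar w_{ix}/X_i$ and $\bar w_{iy}/Y_i$ of member $k$, padded with zeros. Each sequence has sum at most 4, so Lemma 6 gives $\hat\rho$ and $\hat\rho'$ with sums at most 24. Apply Lemma 6 once more to $r_a=\sum_{k:a_k=a}\hat\rho_k$, for $a\ge0$. This gives $\hat r$ with sum at most 144.

The *signature of depth $b$* of the chain consists of $(\hat r_0,\dots,\hat r_b)$ and the tuples $(a_k,b_k,\hat\rho_k,\hat\rho'_k)$ with $b_k\le b$.

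The pairs $(a_k,b_k)$ in a signature are determined by the set of differences $b_k-a_k$ and the multiset of values $b_k$. These allow at most $2^{b+1}$ and $4^{b+1}$ choices, respectively. Hence there are at most $(8\cdot64^3)^{b+1}=2^{21(b+1)}$ signatures of depth $b$.

Truncation arranges the signatures of our chains in a forest, which we extend to the largest $b$ that occurs. Let $\mu(\pi)$ be the total weight of the chains with signature $\pi$. Assign a length to each $\pi$ of depth $b$, working up from the leaves. For a leaf take $\mu(\pi)$, and otherwise take the sum of the lengths of its children. In either case, round up to a multiple of $y_b$. The total length of the roots is
$$\Lambda\le\sum_C\mu_C+\sum_{b\ge0}2^{21(b+1)}2^{-22b}=O(F).$$

Lay out intervals $J_\pi$ of these lengths. Place the roots consecutively from 0, and place the children of each node consecutively from its left end. Cut each $J_\pi$ of depth $b$ into *rows* of length $y_b$. Their endpoints are multiples of $y_b$. If two distinct rows overlap, the deeper row lies within one half of the other, and its signature is a descendant of the other's.

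*Step 3: vertical coordinates.* Double the length of the axis $[0,\Lambda]$. At the midpoint of each row of a signature of depth $b$, insert a *band*. The band has one piece of length $\hat\rho'_ky_b$ for each member with $b_k=b$, ordered from bottom to top by increasing $k$. From now on, a row includes all bands inserted in its interior. Each row extends at least $y_b$ beyond its own band on both sides.

The intervals $J_\pi$ above almost any point of $[0,\Lambda]$ belong to signatures of a single chain, and that chain has $\sum_k\hat\rho'_k\le24$. Integrating shows that the bands have total length at most $24\Lambda$. The total height is at most $26\Lambda$.

*Step 4: horizontal coordinates.* For a signature of depth $b$, apply Lemma 3 with $L=256$ to the items $(256x_a,\ x_a,\ \hat r_ax_a)$, for $a=0,\dots,b$. The sum in its hypothesis is at most $\frac{144}{512}+\frac12\sum_{j\ge0}2^{-22j}\le2$.

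We obtain $1/x_a$ slots for item $a$ within $[0,6144]$. Each extends at least $x_a$ beyond its core on both sides. By the last assertion of Lemma 3, these slots are the same for all descendants of the signature.

In each core of item $a$, give a piece of length $\hat\rho_kx_a$ to each member with $a_k=a$, working from the right end in order of increasing $k$. The pieces fit because $r_a\le\hat r_a$. They too are the same for all descendants.

*Step 5: validity.* Let $\pi$ have depth $b$, and let $k$ be a member with $b_k=b$. A *position* of class $(\pi,k)$ consists of a slot of item $a_k$ and a row of $\pi$. It can receive any object that occurs as member $k$ of a chain with signature $\pi$. The body goes in the lower left corner of the product of the two pieces of member $k$. The envelope then lies in the product of the slot and the row.

Consider objects in two distinct positions. There is no conflict if their rows avoid each other. Otherwise, they correspond to members $k\le k'$ of the deeper signature. If $k=k'$, they use different slots of one item. Suppose that $k<k'$.

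- *The envelope of $k$ avoids the body of $k'$.* If $a_{k'}<a_k$, or if they use different slots of one item, this follows from Lemma 3. If they use the same slot, the piece of $k'$ lies to the left of the piece of $k$. By $(*)$, the object of member $k$ then has no left clearance.
- *The envelope of $k'$ avoids the body of $k$.* If $b_{k'}>b_k$, the row of $k'$ avoids the band of $k$. If $b_{k'}=b_k$, they share a band, in which the piece of $k$ lies below the piece of $k'$. By $(*)$, the object of member $k'$ then has no lower clearance.

*Step 6: assignment.* Class $(\pi,k)$ has at least $\mu(\pi)/(x_{a_k}y_{b_k})$ positions. For each occurrence of object $i$ as member $k$ of a chain $C$, send $\mu_C/(X_iY_i)$ units from $i$ to $(\pi,k)$, where $\pi$ is the signature of $C$ of depth $b_k$.

By (3), every object sends at least one unit. No class receives more than its number of positions. By the integrality of bipartite matching, the objects can be assigned to distinct admissible positions. They occupy a box of area $O(F)$. The numbers of chains, rows, and slots are polynomial in $N$, so the construction takes polynomial time once the cover is known. ∎

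## 6 Conclusions

The four-term disjunction is governed by the total area of the envelopes. For regular instances with fixed $\epsilon$, the clearance rule itself is governed by a longest path through the scales of the objects. The two optima can differ by a factor of $\Theta(\beta\log N/\log\beta)$. Formulation EU removes the discrepancy with at most four more binary variables per pair and remains pairwise-ideal.

The constants in Theorems 4 and 5 are very large, and we have not tested EU computationally. We do not know whether the factor $\log\log N$ is necessary for general clearances, either relative to $\Phi$ or as an approximation ratio. Envelopes of nearly full width also remain open. The reduction in Section 4.1 handles them if the strip may be widened to $1+\epsilon$, but without widening they need a stronger lower bound than $\Phi$.
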